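# Fairness-Optimal Local Differential Privacy in Closed Form for Any Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghoukasian and Asoodeh found the local differential privacy (LDP) mechanism that minimizes data unfairness for two groups, each reported correctly with probability at least $1/2$. For more groups they gave a numerical program. We give a closed-form solution for every number of groups $k$, every privacy level $\varepsilon$, and every lower bound $\pi$ on the per-group accuracy.

For $k\ge3$, the optimal unfairness is zero exactly when $\pi\le e^\varepsilon/(2e^\varepsilon+k-2)$, whatever the bias in the data. Above this threshold, the optimal mechanism clips the label rates of generalized randomized response to an explicit interval. One family of such mechanisms is optimal for all unfairness metrics that satisfy data processing. Among mechanisms whose per-group accuracies meet the threshold, we also determine the exact trade-off between unfairness and average accuracy.

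## I. Introduction

Attributes such as race and gender raise two concerns in machine learning. They identify groups that may be treated unequally, and individuals may wish to keep them private. LDP addresses the second concern by letting each user randomize the attribute before reporting it. Randomization also weakens the dependence between the attribute and the label, and it has been observed to reduce unfairness [2], [3].

Ghoukasian and Asoodeh [1] asked which LDP mechanism reduces this dependence the most. Their main result [1, Theorem 2] concerns a binary attribute and mechanisms whose privacy level is exactly $\varepsilon$. Its proof requires each group to be reported correctly with probability at least $1/2$. The optimum assigns accuracy $1/2$ to the larger group and $1-e^{-\varepsilon}/2$ to the smaller one. For $k\ge3$ groups they obtain no closed form. They change the unfairness metric, constrain the average accuracy, and apply branch-and-bound to a program in $k(k-1)$ variables.

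We extend their closed-form theorem to all $k$ and all accuracy levels. Our results are the following.

- **A sharp threshold.** An $\varepsilon$-LDP mechanism can make the reported attribute independent of the label, with accuracy at least $\pi$ in every group, if and only if $\pi\le\pi_0:=e^\varepsilon/(2e^\varepsilon+k-2)$ (Theorem 3). For $k=2$, this threshold is the bound $1/2$ used in [1].
- **The optimal mechanism.** For any feasible group-specific accuracy targets of at least $\pi_0$, we construct an explicit one-parameter family of mechanisms. For every competing mechanism, some member of the family is at least as fair in all data-processing metrics simultaneously. For both metrics of [1], the best member is found by sorting and solving equations of degree at most two. This is our main result (Theorem 4).
- **Average accuracy.** Under the same lower bound $\pi_0$, we give a formula for the best average accuracy at each unfairness level (Theorem 5). For two groups we find the optimum explicitly (Theorem 2).

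Section II discusses earlier work and Section III states the problem. Section IV contains the results, Section V gives an example, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

Three lines of work bear on our results.

**LDP and Fairness:** The effect of standard LDP protocols on fairness is studied empirically in [2], and theoretically for binary randomized response in [3]. Fair learning from privatized attributes is treated in [4]. These papers take the mechanism as given. The closest work is [1], from which we take the design problem and the truthfulness constraints.

**Optimal Private Mechanisms:** The most informative LDP mechanisms are described in [5]–[7], and optimal mechanisms under Hamming distortion in [8]. We seek mechanisms that are accurate about one variable and least informative about another. Constraints on the diagonal of a private mechanism appear in [9]. Our separation of a mechanism into a forced part and a free part is related to the privacy blanket decomposition [10]. The allocation of the free part is a two-sided form of classical water-filling [18].

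**Perfect Privacy:** Making a release independent of a correlated variable is known as perfect privacy. The linear-dependence criterion of [11], [12] already implies that, for $k\ge3$, some informative release is independent of a binary label. Rassouli and Gündüz optimize utility under this constraint by linear programming [13]. They also construct schemes that pair symbols on opposite sides of the mean [14], an idea used in Theorem 3. What is new in that theorem is the sharp accuracy threshold under LDP.

## III. Notation and Definitions

### A. Notation

The data distribution $D$ has a sensitive attribute $A\in[k]$ and a label $Y\in\{0,1\}$. Write
$$p_i=\Pr(A=i)>0,\qquad r_i=\Pr(Y=1\mid A=i),\qquad \mu=\Pr(Y=1).$$
We order the groups so that $r_1\le\dots\le r_k$. We assume $r_1<r_k$, since otherwise every mechanism is fair.

A mechanism is a row-stochastic $k\times k$ matrix $Q=(q_{ij})$. It produces $Z$ from $A$ alone, with $\Pr(Z=j\mid A=i)=q_{ij}$. We call $q_{ii}$ the *accuracy* of group $i$. The perturbed distribution is $D_Q$, and $R_Q=\Pr(Y=1\mid Z)$ is its random label rate, which has mean $\mu$. Throughout, $\varepsilon>0$, $\lambda=e^\varepsilon$, $\kappa=1-1/\lambda$, and $t_+=\max\{t,0\}$.

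### B. Fairness Metrics

**Definition 1 (Data unfairness [1], [15], [16]).** With extrema taken over outputs of positive probability,
$$\Delta'(D_Q)=\max R_Q-\min R_Q,\qquad \Delta(D_Q)=\max|R_Q/\mu-1|.$$
Both depend only on the *window* $W(Q)=[\min R_Q,\max R_Q]$. For the original data, $\Delta'(D)=r_k-r_1$.

**Definition 2 (Fairness order).** We write $Q'\preceq Q$ if
$$\mathbb E(R_{Q'}-c)_+\le\mathbb E(R_Q-c)_+\quad\text{for all }c\in\mathbb R.$$
An unfairness metric is *monotone* if it respects this order.

Since the means agree, this is the convex order. In particular, $Q'\preceq Q$ implies $W(Q')\subseteq W(Q)$. Thus $\Delta$ and $\Delta'$ are monotone, as are $I(Y;Z)$ and every $f$-divergence between $P_{YZ}$ and $P_YP_Z$. By Blackwell's theorem [17], $Q'\preceq Q$ holds exactly when $P_{Z'|Y}$ is a post-processing of $P_{Z|Y}$. Hence every metric that satisfies data processing is monotone.

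### C. Local Differential Privacy

**Definition 3.** A mechanism is *$\varepsilon$-LDP* if $q_{ij}\le\lambda q_{i'j}$ for all $i,i',j$. Its privacy level $\varepsilon^\star(Q)$ is the least parameter for which this holds. It is *truthful* if each diagonal entry is a largest entry of its row and of its column.

Generalized randomized response (GRR) has diagonal entries $\pi_1$ and off-diagonal entries $\pi_1/\lambda$. The two accuracy levels that govern our results are
$$\pi_0=\frac{\lambda}{2\lambda+k-2},\qquad \pi_1=\frac{\lambda}{\lambda+k-1}.$$

### D. The Design Problem

For $\pi\ge0$, we consider
$$\min\bigl\{\Delta'(D_Q):\ Q\text{ truthful},\ \ \varepsilon^\star(Q)=\varepsilon,\ \ q_{ii}\ge\pi\text{ for all }i\bigr\}.\tag{1}$$
The case $k=2$, $\pi=1/2$ is [1, Theorem 2]. To allow group-specific targets $x\in[0,1]^k$, let $\mathcal M(x)$ be the set of all $\varepsilon$-LDP mechanisms with $q_{ii}\ge x_i$ for every $i$.

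## IV. Main Results

Section IV-A identifies the part of a mechanism that the constraints force. Sections IV-B and IV-C solve (1) for binary and non-binary attributes. Section IV-D turns to average accuracy.

### A. The Part of a Mechanism Forced by LDP

For a target vector $x$, define a matrix $B$ and numbers $\sigma_i$ by
$$B_{jj}=x_j,\qquad B_{ij}=x_j/\lambda\quad(i\ne j),\qquad \sigma_i=1-\sum_jB_{ij}.$$
Call $x$ *valid* if $x_i\ge\pi_0$ and $\sigma_i\ge0$ for all $i$.

**Lemma 1.**

(a) Every $Q\in\mathcal M(x)$ equals $B+V$ for a nonnegative matrix $V=(v_{ij})$ with row sums $\sigma_i$.

(b) Let $x$ be valid, and let $V\ge0$ have row sums $\sigma_i$ and zero diagonal. Then $B+V$ is truthful and belongs to $\mathcal M(x)$. If an off-diagonal entry of $V$ vanishes, then $\varepsilon^\star(B+V)=\varepsilon$.

For $x=\pi\mathbf 1$ we have $\sigma_i=1-\pi/\pi_1$. Thus (1) is infeasible for $\pi>\pi_1$, and $\pi\mathbf 1$ is valid exactly when $\pi_0\le\pi\le\pi_1$.

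The columns of $B$ are multiples of those of GRR. Put
$$\gamma_j=\frac1\lambda+\kappa p_j,\qquad m_j=\gamma_jx_j,\qquad \rho_j=\mu+\frac{\kappa p_j}{\gamma_j}(r_j-\mu).$$
Here $\rho_j$ is the label rate of output $j$ under GRR. It lies strictly between $\mu$ and $r_j$ unless $r_j=\mu$. For $Q=B+V$ and any $c$, direct computation gives
$$\mathbb E\bigl[(Y-c)\mathbf 1\{Z=j\}\bigr]=m_j(\rho_j-c)+\sum_ip_iv_{ij}(r_i-c).\tag{2}$$

### B. Optimal LDP Mechanism: Binary Sensitive Attributes

Let $k=2$. Index the larger and smaller groups by $+$ and $-$, breaking a tie arbitrarily, and put $g=p_+-p_-$. Truthful mechanisms with $\Pr(Z=A)=\frac12+\tau$ are those with accuracies
$$q_\pm=\frac12+\frac{\tau\pm d}{2p_\pm}\le1,\qquad |d|\le\tau.\tag{3}$$
Such a mechanism is $\varepsilon$-LDP exactly when $q_\pm\le\lambda(1-q_\mp)$. These linear inequalities confine $d$ to an interval $J$.

**Theorem 2.** Let $k=2$.

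(a) For $1/2\le\pi\le\pi_1$, problem (1) is solved by $(q_+,q_-)=(\pi,\,1-\pi/\lambda)$.

(b) Let $\tau>0$, and suppose some truthful $\varepsilon$-LDP mechanism has $\Pr(Z=A)\ge\frac12+\tau$. Among all such mechanisms, $\Delta'$ is minimized by (3), where $d$ is the point of $J$ nearest to
$$d^*=\begin{cases}\dfrac{g}{4\tau+2\sqrt{4\tau^2-g^2}},&2\tau>g,\\[2mm] 1/2,&2\tau\le g.\end{cases}$$

Part (a) at $\pi=1/2$ is [1, Theorem 2], and its proof adapts the argument given there.

The proof of (b) shows why an explicit accuracy constraint matters. The mechanism of [1] has $d=-\tau$, which *maximizes* $\Delta'$ among truthful mechanisms of the same average accuracy. Taking $d=\tau$ preserves this accuracy and $\varepsilon$-LDP, and it multiplies the unfairness by $p_-/p_+$. This is consistent with [1], because for $g>0$ the second mechanism has $\varepsilon^\star<\varepsilon$ and is excluded there.

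### C. Optimal LDP Mechanism: Non-Binary Sensitive Attributes

We first determine when unfairness can be removed entirely. Divide the groups into two sides, $H=\{j:r_j>\mu\}$ and its complement. Put
$$w_j=p_j|r_j-\mu|,\qquad w=\sum_{j\in H}w_j=\sum_{j\notin H}w_j>0.$$

**Theorem 3.** Let $k\ge2$. Some $Q\in\mathcal M(\pi\mathbf 1)$ makes $Z$ independent of $Y$ if and only if $\pi\le\pi_0$. In that case, one such mechanism is
$$q_{ij}=\frac1{2\lambda+k-2}\begin{cases}\lambda,&i=j,\\ 1,&i\ne j\text{ on the same side},\\ 1+(\lambda-1)w_j/w,&i,j\text{ on opposite sides}.\end{cases}\tag{4}$$
It is truthful. For $k\ge3$ it has privacy level exactly $\varepsilon$, so it solves (1) with value zero for every $\pi\le\pi_0$.

Since $\pi_0>\pi_1/2$, perfect data fairness always costs less than half of the best worst-group accuracy that LDP permits.

Now fix any valid $x$. Group $i$ has free probability mass $f_i=p_i\sigma_i$, and the total is $F=\sum_if_i$. We send the $s$ units of free mass with the lowest label rates to the outputs with the highest rates. The remainder goes to the outputs with the lowest rates. For $s\in[0,F]$, define
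$$h_i(s)=\min\Bigl\{f_i,\ \Bigl(s-\sum_{l<i}f_l\Bigr)_+\Bigr\},\qquad G(s)=\sum_ih_i(s)r_i,$$
and the two levels
$$u(s)=\max_{l\in[k]}\frac{G(s)+\sum_{j:\rho_j\ge\rho_l}m_j\rho_j}{s+\sum_{j:\rho_j\ge\rho_l}m_j},\qquad
\ell(s)=\min_{l\in[k]}\frac{G(F)-G(s)+\sum_{j:\rho_j\le\rho_l}m_j\rho_j}{F-s+\sum_{j:\rho_j\le\rho_l}m_j}.\tag{5}$$
Let $I$ be the set of $s\in[0,F]$ such that, for every $i$,
$$h_i(s)>0\ \Rightarrow\ r_i\le u(s),\qquad\qquad h_i(s)<f_i\ \Rightarrow\ r_i\ge\ell(s).\tag{6}$$

For $s\in I$, define probability vectors on $[k]$ by
$$\alpha_j\propto m_j(\rho_j-u(s))_+,\qquad \beta_j\propto m_j(\ell(s)-\rho_j)_+.$$
If all weights for $\alpha$ vanish, let $\alpha$ be a point mass at a maximizer of $\rho_j$. If all weights for $\beta$ vanish, use a minimizer. The *clipped mechanism* $Q^s$ has entries
$$q^s_{ij}=B_{ij}+\frac{h_i(s)\alpha_j+(f_i-h_i(s))\beta_j}{p_i}.\tag{7}$$

**Theorem 4 (Main theorem).** Let $k\ge2$ and let $x$ be valid. Then $I$ is a nonempty closed interval, and the following hold.

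(i) For each $s\in I$, the mechanism $Q^s$ is truthful, is $\varepsilon$-LDP, and has diagonal $x$. If $k\ge3$, then $\varepsilon^\star(Q^s)=\varepsilon$. Its window is $[\ell(s),u(s)]$, and
$$\Pr(Y=1\mid Z=j)=\min\{u(s),\max\{\ell(s),\rho_j\}\}.$$

(ii) For every $Q\in\mathcal M(x)$ there is an $s\in I$ with $Q^s\preceq Q$. Hence every monotone metric has the same infimum over $\{Q^s:s\in I\}$ as over $\mathcal M(x)$. In particular,
$$\min_{Q\in\mathcal M(x)}\Delta'(D_Q)=\min_{s\in I}\,\bigl(u(s)-\ell(s)\bigr),$$
$$\min_{Q\in\mathcal M(x)}\Delta(D_Q)=\frac1\mu\min_{s\in I}\max\{u(s)-\mu,\ \mu-\ell(s)\}.$$

(iii) On $I$, both $u$ and $\ell$ are nonincreasing, $u$ is convex, and $\ell$ is concave. Unless $I$ is a single point, it divides into at most $3k$ intervals, on each of which
$$u(s)=r_i+\frac{a}{b+s},\qquad \ell(s)=r_i-\frac{a'}{b'-s}\tag{8}$$
for some $i$. The constants are given in (15) and satisfy $a,a'\ge0$. On such an interval, $\Delta'$ is minimized at the point nearest to
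$$\frac{b'\sqrt a-b\sqrt{a'}}{\sqrt a+\sqrt{a'}},$$
or anywhere if $a=a'=0$. The metric $\Delta$ is minimized at a solution of $u(s)+\ell(s)=2\mu$ if $I$ contains one, and at an endpoint of $I$ otherwise.

For $k\ge3$, taking $x=\pi\mathbf 1$ solves (1) for all $\pi\in[\pi_0,\pi_1]$. For $k=2$, truthfulness already forces $q_{ii}\ge1/2$. Theorems 2–4 therefore solve (1) for every $k$, $\varepsilon$ and feasible $\pi$.

### D. Fairness under an Average-Accuracy Constraint

The numerical program in [1, Section IV-C] imposes $\Pr(Z=A)\ge1-\zeta$. We treat this constraint within $\mathcal M(\pi_0\mathbf 1)$. For $\ell_0\le\mu\le u_0$, define
$$U(\ell_0,u_0)=\max\bigl\{\Pr(Z=A):\ Q\in\mathcal M(\pi_0\mathbf 1),\ W(Q)\subseteq[\ell_0,u_0]\bigr\},$$
and put $\xi_j=\gamma_j(\rho_j-u_0)_+$ and $\xi'_j=\gamma_j(\ell_0-\rho_j)_+$.

**Theorem 5.** For $\theta,\theta'\ge0$, let $C(\theta,\theta')$ be the unique solution of the piecewise linear equation
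$$C=\sum_i\max\Bigl\{p_i-\theta\xi_i-\theta'\xi'_i-\frac C{\lambda-1},\ \ \kappa\theta p_i(u_0-r_i),\ \ \kappa\theta'p_i(r_i-\ell_0)\Bigr\}.\tag{9}$$
Then
$$U(\ell_0,u_0)=\pi_0\min_{\theta,\theta'\ge0}\Bigl\{1+C(\theta,\theta')-\sum_j(\theta\xi_j+\theta'\xi'_j)\Bigr\}.$$
The maximum defining $U$ is attained by a clipped mechanism. Apart from at most two groups, every group has accuracy either $\pi_0$ or one common larger value.

Within this class, $\Delta\le\delta$ is therefore compatible with average accuracy $1-\zeta$ exactly when $U(\mu-\mu\delta,\mu+\mu\delta)\ge1-\zeta$. The least $\Delta'$ is the least $u_0-\ell_0$ with $U(\ell_0,u_0)\ge1-\zeta$.

The bound $q_{ii}\ge\pi_0$ follows from the constraints of [1] when $k=2$. It also follows when $\zeta\le(1-\pi_0)\min_ip_i$, because $p_i(1-q_{ii})\le\zeta$. In these cases Theorem 5 gives the value of their program exactly. In other cases the bound is an additional requirement.

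## V. A Worked Example

Take three equally likely groups with label rates $(0.2,0.5,0.8)$, and let $e^\varepsilon=4$. Then $\pi_0=4/9$, $\pi_1=2/3$ and $\rho=(0.35,0.5,0.65)$. For $x=\pi\mathbf 1$, symmetry and convexity show that $s=F/2$ is optimal. Formula (5) gives
$$\min\Delta'=\frac{9\pi-4}{5(2-\pi)},\qquad \frac49\le\pi\le\frac23.$$
For comparison, GRR with its parameter lowered to give accuracy $\pi$ has $\Delta'=0.3(3\pi-1)$.

| Accuracy $\pi$ | $4/9$ | $1/2$ | $3/5$ | $2/3$ |
|---|---|---|---|---|
| $\Delta'$ of GRR | $0.10$ | $0.15$ | $0.24$ | $0.30$ |
| Optimal $\Delta'$ | $0$ | $1/15$ | $0.20$ | $0.30$ |

At $\pi=1/2$, the optimal mechanism is
$$\frac18\begin{pmatrix}4&1&3\\2&4&2\\3&1&4\end{pmatrix},$$
with output label rates $(7/15,\ 1/2,\ 8/15)$.

## VI. Conclusion

We have determined the fairness-optimal LDP mechanism for every number of groups and every common lower bound on their accuracy. Up to the threshold $\pi_0$, the reported attribute can be independent of the label. Above it, clipping the GRR label rates is optimal among $\varepsilon$-LDP mechanisms for all monotone metrics.

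We do not have a closed form for unequal targets of which some lie below $\pi_0$, nor for the average-accuracy program without that lower bound. As in [1], the distribution is assumed known and data unfairness is measured with respect to the reported attribute. Our theorems make no claim about a trained classifier's disparity across the true groups.

## References

[1] H. Ghoukasian and S. Asoodeh. Optimal fairness under local differential privacy. arXiv:2511.16377, 2025.

[2] H. H. Arcolezi, K. Makhlouf, and C. Palamidessi. (Local) differential privacy has NO disparate impact on fairness. arXiv:2304.12845, 2023.

[3] K. Makhlouf, T. Stefanović, H. H. Arcolezi, and C. Palamidessi. A systematic and formal study of the impact of local differential privacy on fairness: Preliminary results. arXiv:2405.14725, 2024.

[4] H. Mozannar, M. I. Ohannessian, and N. Srebro. Fair learning with private demographic data. *ICML*, 2020.

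[5] P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research*, 17, 2016.

[6] J. Chai and T. K. Nayak. A criterion for privacy protection in data collection and its attainment via randomized response procedures. *Electronic Journal of Statistics*, 12:4264–4287, 2018.

[7] S.-H. Nam, H.-Y. Park, and S.-H. Lee. Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives. arXiv:2605.02319, 2026.

[8] K. Kalantari, L. Sankar, and A. Sarwate. Robust privacy-utility tradeoffs under differential privacy and Hamming distortion. arXiv:1601.06426, 2016.

[9] G. Cormode, T. Kulkarni, and D. Srivastava. Constrained differential privacy for count data. arXiv:1710.00608, 2017.

[10] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

[11] S. Asoodeh, F. Alajaji, and T. Linder. Notes on information-theoretic privacy. arXiv:1510.02318, 2015.

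[12] F. P. Calmon, A. Makhdoumi, and M. Médard. Fundamental limits of perfect privacy. *ISIT*, 2015.

[13] B. Rassouli and D. Gündüz. On perfect privacy. arXiv:1712.08500, 2017.

[14] B. Rassouli and D. Gündüz. Information-theoretic privacy-preserving schemes based on perfect privacy. arXiv:2301.11754, 2023.

[15] F. P. Calmon, D. Wei, B. Vinzamuri, K. N. Ramamurthy, and K. R. Varshney. Optimized pre-processing for discrimination prevention. *NeurIPS*, 2017.

[16] F. Kamiran and T. Calders. Data preprocessing techniques for classification without discrimination. *Knowledge and Information Systems*, 33:1–33, 2012.

[17] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

[18] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

## VII. Appendix

### Proof of Lemma 1

For (a), the constraints give $q_{jj}\ge x_j$ and $q_{ij}\ge q_{jj}/\lambda\ge x_j/\lambda$.

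For (b), the matrix $Q=B+V$ is row-stochastic with diagonal $x$. For $i\ne j$, bounding the other entries of row $i$ from below gives
$$q_{ij}\le1-\pi_0-(k-2)\pi_0/\lambda=\pi_0.$$
Every diagonal entry is at least $\pi_0$, so $Q$ is truthful. All entries of column $j$ lie in $[x_j/\lambda,x_j]$, so $Q$ is $\varepsilon$-LDP. If $v_{ij}=0$ for some $i\ne j$, then $q_{jj}/q_{ij}=\lambda$. ∎

### Proof of Theorem 2

The covariance of $Y$ and $\mathbf 1\{Z=2\}$ is $p_1p_2(r_2-r_1)(q_{11}+q_{22}-1)$. For truthful $Q$, this gives the identity from [1]:
$$\frac{\Delta'(D_Q)}{\Delta'(D)}=\frac{p_1p_2(q_{11}+q_{22}-1)}{\Pr(Z=1)\Pr(Z=2)}.\tag{10}$$

**Part (a).** If $\varepsilon^\star(Q)=\varepsilon$, some column $j$ has diagonal entry $y$ and other entry $y/\lambda$. The other diagonal entry is then $1-y/\lambda$, and the remaining constraints reduce to $\pi\le y\le\pi_1$. The ratio (10) equals
$$\frac{p_1p_2\kappa}{\gamma_j(1-\gamma_jy)},$$
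which is least at $y=\pi$. Since $\gamma_++\gamma_-=1/\pi_1$,
$$\gamma_+(1-\gamma_+\pi)-\gamma_-(1-\gamma_-\pi)=\kappa g(1-\pi/\pi_1)\ge0.$$
It is therefore optimal to let $j$ be the larger group.

**Part (b).** Under (3), $\Pr(Z=+)=\frac12+d$, and (10) becomes
$$\frac{2(\tau-gd)}{1-4d^2}.\tag{11}$$
Mixing with the uniform mechanism scales $(\tau,d)$ toward zero. This preserves truthfulness and LDP, and it does not increase (11). We may thus take the accuracy constraint to be tight.

The derivative of (11) in $d$ has the sign of $8\tau d/(1+4d^2)-g$, which is increasing on $(-\frac12,\frac12)$. This expression vanishes at $d^*$ if $2\tau>g$, and it is negative throughout otherwise. This proves (b).

For the remark after the theorem, (11) is at most $2\tau(1+g)/(1-4\tau^2)$ on $|d|\le\tau$, with equality at $d=-\tau$. Its value at $d=\tau$ is $(1-g)/(1+g)=p_-/p_+$ times this. For the value $\tau=p_-\kappa/2$ of [1], the mechanism with $d=\tau$ has $q_-=\frac12$ and $q_+\le1-\frac1{2\lambda}$, so it is $\varepsilon$-LDP. ∎

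### Proof of Theorem 3

Let $Q\in\mathcal M(\pi\mathbf 1)$ make $Z$ independent of $Y$. Sum (2) over $j\in H$ with $c=\mu$. By Lemma 1(a),
$$0=\kappa\pi w+\sum_ip_i(r_i-\mu)\sum_{j\in H}v_{ij}\ \ge\ \kappa\pi w-(1-\pi/\pi_1)w.$$
Since $\kappa+1/\pi_1=1/\pi_0$, we obtain $\pi\le\pi_0$.

Conversely, take $x=\pi_0\mathbf 1$, for which $\sigma_i=\kappa\pi_0$. The matrix (4) is $B+V$, where $v_{ij}=\kappa\pi_0w_j/w$ for $i,j$ on opposite sides and $v_{ij}=0$ otherwise. Lemma 1(b) applies.

For $j\in H$, the right side of (2) at $c=\mu$ is $\kappa\pi_0w_j-(\kappa\pi_0w_j/w)w=0$. For $j\notin H$, both signs are reversed. Hence $Z$ is independent of $Y$. If $k\ge3$, two groups share a side, so an off-diagonal entry of $V$ vanishes and $\varepsilon^\star=\varepsilon$. ∎

### Proof of Theorem 4

Steps 1 and 2 establish the properties of $I$. Step 3 analyzes the clipped mechanism, Step 4 proves its optimality, and Step 5 computes the best parameter.

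Replacing $Y$ by $1-Y$, reversing the order of the groups, and replacing $s$ by $F-s$ interchanges the roles of $u$ and $\ell$. This is the symmetry used below. Put
$$\Psi(c)=\sum_jm_j(\rho_j-c)_+,\qquad \phi_c(s)=G(s)-cs,\qquad N(c)=\sum_{i:r_i\le c}f_i.$$
Because $h(s)$ fills the lowest rates first,
$$G(s)=\min\Bigl\{\sum_ie_ir_i:\ 0\le e_i\le f_i,\ \sum_ie_i=s\Bigr\}.$$
The function $G$ is convex and piecewise linear, and $\phi_c$ is minimized at $N(c)$. Where defined, the one-sided slopes of $G$ are
$$G'_-(s)=\max\{r_i:h_i(s)>0\},\qquad G'_+(s)=\min\{r_i:h_i(s)<f_i\}.$$

**Step 1: $\ell(s)\le\mu\le u(s)$ for all $s\in[0,F]$.** Validity gives $\sigma_i\le1-\pi_0/\pi_1=\kappa\pi_0$. The set $H=\{j:\rho_j>\mu\}$ is one of the sets in the definition of $u$. Moreover,
$$\sum_{j\in H}m_j(\rho_j-\mu)=\kappa\sum_{j\in H}x_jw_j\ge\kappa\pi_0w,$$
$$G(s)-\mu s\ge-\sum_{i\notin H}\sigma_iw_i\ge-\kappa\pi_0w.$$
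Adding these shows that the ratio for $H$ is at least $\mu$. The bound on $\ell$ follows by symmetry.

**Step 2: The interval $I$.** By Step 1, the first condition in (6) holds for $s\le N(\mu)$, and the second holds for $s\ge N(\mu)$. Thus $N(\mu)\in I$. The functions $h_i,u,\ell$ are continuous, so failure of (6) is an open condition and $I$ is closed.

Suppose the first condition fails at $s$, so that $G'_-(s)>u(s)$, and let $s'>s$. Each ratio defining $u(s')$ is a weighted average of the corresponding ratio at $s$, which has positive weight, and of slopes at most $G'_-(s')$. Hence $u(s')<G'_-(s')$, and the condition fails at $s'$ too. By symmetry, failure of the second condition propagates to the left. So $I$ is an interval.

For $s\in[0,F]$, let $\bar s$ be the nearest point of $I$. We claim that
$$\phi_c(\bar s)\le\phi_c(s)\qquad\text{for all }c\in[\ell(\bar s),u(\bar s)].\tag{12}$$
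Suppose $s>\bar s$. Every $s'>\bar s$ lies outside $I$ and exceeds $N(\mu)$, so $G'_-(s')>u(s')$. Letting $s'\downarrow\bar s$ gives $G'_+(\bar s)\ge u(\bar s)\ge c$. Thus $\phi_c$ is nondecreasing on $[\bar s,F]$, which gives (12). The case $s<\bar s$ is symmetric.

**Step 3: Proof of (i).** Fix $s\in I$ and omit it from $u,\ell,h_i$. By (5) and (6),
$$\max_l\sum_{j:\rho_j\ge\rho_l}m_j(\rho_j-u)=us-G(s)=\sum_ih_i(u-r_i)\ge0.$$
It follows that $u\le\max_j\rho_j$, so the maximum on the left equals $\Psi(u)$. With the symmetric statement, we obtain
$$\sum_jm_j(\rho_j-u)_+=\sum_ih_i(u-r_i),\qquad \sum_jm_j(\ell-\rho_j)_+=\sum_i(f_i-h_i)(r_i-\ell).\tag{13}$$

If $\alpha_j>0$, then either $\rho_j>u\ge\mu$, or all weights vanish and $\rho_j=\max_l\rho_l=u>\mu$. In both cases $\rho_j>\mu$, so $r_j>\rho_j\ge u$, and (6) gives $h_j=0$. Symmetrically, $\beta_j>0$ implies $\rho_j<\mu$, $\rho_j\le\ell$ and $h_j=f_j$.

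Thus $\alpha$ and $\beta$ have disjoint supports, and $V=Q^s-B$ has zero diagonal. It is nonnegative, with row sums $f_i/p_i=\sigma_i$. By Lemma 1(b), $Q^s$ is truthful and $\varepsilon$-LDP with diagonal $x$.

Let $k\ge3$. Either some index lies in neither support, and its column of $V$ is zero, or two indices $i\ne j$ lie in the same support, and $v_{ij}=0$. Hence $\varepsilon^\star(Q^s)=\varepsilon$.

If $\alpha_j>0$, then (2) and (13) give
$$\mathbb E\bigl[(Y-u)\mathbf 1\{Z=j\}\bigr]=m_j(\rho_j-u)-\alpha_j\Psi(u)=0,$$
so output $j$ has rate $u$. Similarly, outputs with $\beta_j>0$ have rate $\ell$. Every other output receives no free mass and keeps its rate $\rho_j\in[\ell,u]$. This proves (i).

We record one consequence. For $\ell\le c<u$, the outputs with rate above $c$ form the set $S_c=\{j:\rho_j>c\}$. This set contains the support of $\alpha$ and avoids that of $\beta$. Summing (2) over it gives
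$$\mathbb E(R_{Q^s}-c)_+=\Psi(c)+\phi_c(s),\qquad \ell(s)\le c<u(s).\tag{14}$$

**Step 4: Proof of (ii).** Let $Q=B+V\in\mathcal M(x)$. For each real $c$, with $S_c$ as above, define
$$e_i(c)=p_i\sum_{j\in S_c}v_{ij}\in[0,f_i],\qquad t(c)=\sum_ie_i(c).$$
By (2) and the minimality property of $G$,
$$\mathbb E(R_Q-c)_+\ge\mathbb E\bigl[(Y-c)\mathbf 1\{Z\in S_c\}\bigr]=\Psi(c)+\sum_ie_i(c)(r_i-c)\ge\Psi(c)+\phi_c(t(c)).$$

We now replace $t(c)$ by a single number that works for every $c$. The function $t$ is nonincreasing and $N$ is nondecreasing. Put
$$s=\sup_{c'\in\mathbb R}\min\{t(c'),N(c')\}\in[0,F].$$
Fix $c$. Clearly $s\ge\min\{t(c),N(c)\}$. The term indexed by $c'$ is at most $t(c)$ when $c'\ge c$, and at most $N(c)$ when $c'\le c$. Therefore $s$ lies between $t(c)$ and $N(c)$. Since $\phi_c$ is convex and minimized at $N(c)$, we get $\phi_c(s)\le\phi_c(t(c))$.

Let $\bar s$ be the point of $I$ nearest to $s$. For $\ell(\bar s)\le c<u(\bar s)$, equations (14) and (12) give
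$$\mathbb E(R_{Q^{\bar s}}-c)_+=\Psi(c)+\phi_c(\bar s)\le\Psi(c)+\phi_c(s)\le\mathbb E(R_Q-c)_+.$$
For $c\ge u(\bar s)$, the left side is zero. For $c<\ell(\bar s)$, it equals $\mu-c$, which is at most $\mathbb E(R_Q-c)_+$. Hence $Q^{\bar s}\preceq Q$.

The two formulas in (ii) now follow from (i). Their minima are attained because $I$ is compact and $u,\ell$ are continuous.

**Step 5: Proof of (iii).** Let $s<s'$ lie in $I$, and take a ratio attaining $u(s')$. Passing from $s'$ to $s$ removes mass whose rates are at most $u(s')$, by (6). This cannot lower the ratio, so $u(s)\ge u(s')$. By symmetry, $\ell$ is also nonincreasing.

As $s$ increases, the set $S=\{j:\rho_j\ge u(s)\}$ therefore grows, and $T=\{j:\rho_j\le\ell(s)\}$ shrinks. Each of $S$, $T$ and the slope of $G$ changes at most $k-1$ times. This gives at most $3k$ intervals. In the interior of one with slope $r_i$, equation (13) rearranges to (8), where
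$$\begin{aligned}
a&=\sum_{j\in S}m_j(\rho_j-r_i)-\sum_lf_l(r_i-r_l)_+,& b&=\sum_{j\in S}m_j,\\
a'&=\sum_{j\in T}m_j(r_i-\rho_j)-\sum_lf_l(r_l-r_i)_+,& b'&=F+\sum_{j\in T}m_j.
\end{aligned}\tag{15}$$
Condition (6) gives $\ell\le r_i\le u$ there, so $a,a'\ge0$. Formula (8) extends to the endpoints by continuity.

The endpoints are also explicit. Inside a linear piece of $G$ with slope $r_i$, the function $\phi_{r_i}$ is constant, so by (5) the signs of $u-r_i$ and $\ell-r_i$ are constant. Hence the endpoints of $I$ are partial sums $\sum_{l\le n}f_l$ with $0\le n\le k$. Every other division point is such a partial sum, or solves $u(s)=\rho_j$ or $\ell(s)=\rho_j$. These equations are linear after clearing denominators.

On each interval, $u'(s)=-(u(s)-r_i)/(b+s)$. Across $I$, the quantity $u(s)-r_i$ is nonnegative and nonincreasing, while $b+s$ is increasing. So $u$ is convex, and by symmetry $\ell$ is concave.

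Finally, $u-\ell=a/(b+s)+a'/(b'-s)$, and differentiation gives the stated minimizer. The statement about $\Delta$ holds because $u-\mu$ is nonincreasing and $\mu-\ell$ is nondecreasing. ∎

### Proof of Theorem 5

**Step 1: Attainable windows.** By Lemma 1(a), the diagonal $x$ of any $Q\in\mathcal M(\pi_0\mathbf 1)$ is valid. We claim that a valid $x$ is the diagonal of an $\varepsilon$-LDP mechanism with window inside $[\ell_0,u_0]$ if and only if there are $e_i\in[0,f_i]$ with
$$\sum_j\xi_jx_j\le\sum_ie_i(u_0-r_i),\qquad \sum_j\xi'_jx_j\le\sum_i(f_i-e_i)(r_i-\ell_0).\tag{16}$$

If such a mechanism exists, Theorem 4 gives $s\in I$ with $[\ell(s),u(s)]\subseteq[\ell_0,u_0]$. Then (13) implies (16) with $e=h(s)$.

Conversely, assume (16) and put $s=\sum_ie_i$. The first inequality and the minimality property of $G$ give $\Psi(u_0)+\phi_{u_0}(s)\le0$. Let $\bar s$ be the point of $I$ nearest to $s$, and suppose $u(\bar s)>u_0$. Since $u_0\ge\mu\ge\ell(\bar s)$, equations (14) and (12) give
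$$0<\mathbb E(R_{Q^{\bar s}}-u_0)_+\le\Psi(u_0)+\phi_{u_0}(s)\le0,$$
a contradiction. So $u(\bar s)\le u_0$, and by symmetry $\ell(\bar s)\ge\ell_0$. The clipped mechanism $Q^{\bar s}$ proves the claim.

**Step 2: Duality.** Substitute
$$x_i=\pi_0(1+z_i),\qquad e_i=\pi_0\kappa p_i\eta_i,\qquad f_i-e_i=\pi_0\kappa p_i\eta'_i.$$
By Step 1, $U/\pi_0-1$ is the maximum of $\sum_ip_iz_i$ over $z,\eta,\eta'\ge0$ subject to
$$z_i+\eta_i+\eta'_i+\frac{\sum_jz_j}{\lambda-1}=1\qquad(i\in[k]),$$
$$\sum_j\xi_j(1+z_j)\le\kappa\sum_ip_i\eta_i(u_0-r_i),\qquad \sum_j\xi'_j(1+z_j)\le\kappa\sum_ip_i\eta'_i(r_i-\ell_0).$$
The equalities restate $f_i=p_i\sigma_i$. This linear program is bounded, and it is feasible by Theorem 3.

Its dual minimizes $\sum_i\nu_i-\sum_j(\theta\xi_j+\theta'\xi'_j)$ over $\nu\in\mathbb R^k$ and $\theta,\theta'\ge0$. With $C=\sum_i\nu_i$, the dual constraints say that $\nu_i$ is at least the $i$th summand of (9). A total $C$ is therefore feasible exactly when it is at least the right side of (9). That side is continuous and nonincreasing in $C$, so (9) has a unique solution, which is the least feasible total. Strong duality gives the formula for $U$.

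**Step 3: Two accuracy levels.** Add $t=1-\sum_jz_j/(\lambda-1)$ as a variable, so that each triple $(z_i,\eta_i,\eta'_i)$ sums to $t$. We have $t>0$, since $t=0$ would force $z=0$ and hence $t=1$.

Apart from nonnegativity, the program now has $k+3$ constraints. It therefore has an optimal vertex with at most $k+3$ positive variables. One of them is $t$, and each of the $k$ triples contains at least one. So at most two triples contain more than one positive variable. Every other group has $z_i\in\{0,t\}$, that is, accuracy $\pi_0$ or $\pi_0(1+t)$. Step 1 realizes this diagonal by a clipped mechanism. ∎
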